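\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Natural}{\mathbb{N}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf The Price of Convex Prediction \\ for Linear Systems with Constant Unknown Parameters}
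\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much accuracy a tractable predictor must give up when the state matrix of a linear system is constant but unknown. We consider all predictors whose bounds can be imposed by linear matrix inequalities, with arbitrary auxiliary variables, of total order at most $\exp(p^{\kappa})$. Here $p$ is the state dimension, and $\kappa>0$ depends on a tolerance $\epsilon$. First, we construct cascades with uncertain gains on which none of these predictors improves appreciably on interval arithmetic, although the latter overestimates by a factor $p^{1/2-\epsilon}$. Second, we construct stable, strongly non-normal, single-input plants with the same loss under \emph{unstructured} uncertainty, given by a spectral-norm ball or an interval matrix. On almost all test plans, every such predictor is as wide, up to a constant, as if the matrix varied arbitrarily in the ball. Third, we transfer the loss to the feasible region of convex robust or adaptive model predictive control. The results are worst-case, asymptotic in $p$ and free of complexity assumptions. The exponent $1/2$ is optimal for plans with at most $p$ variables.
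\end{abstract}

\section{Introduction}

A controller that must respect hard constraints while its model is still being learned has to bound the trajectories of every model that agrees with the data. Robust adaptive Model Predictive Control (MPC) does so in three stages: an estimator returns a confidence set, a predictor turns this set into a tube, and an optimizer keeps the tube inside the constraints \cite{LEM,LCA,DTMR}. The parameters are constant, but the predictor usually forgets it. The interval predictors of Leurent, Efimov and Maillard \cite{LEM} (see also \cite{LERP}), like polytopic tubes and small-gain bounds, remain valid if the parameters change at every instant. This loss is accepted for the sake of a cheap online problem, and it is natural to hope that a better convex formulation would recover most of it.

Earlier work in control does not decide the matter. Robust stability and sharp exponentiation of interval matrices are NP-hard \cite{Nem,GN}, which leaves room for good approximations. The bounds of \cite{AJ} concern particular classes of Lyapunov functions. For the spectral-norm ball, the usual confidence set in learning-based control \cite{DTMR}, the classical results are encouraging: the real stability radius has a computable formula \cite{Qiu}, and quadratic stability is decided by one linear matrix inequality (LMI) \cite{KPZ}.

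We show that constraint satisfaction behaves differently. In the worst case, convex prediction costs a factor $p^{1/2-o(1)}$, where $p$ is the state dimension and the plan has at most $p$ variables. The lower bound holds already for the spectral-norm ball, on plants that pass the small-gain test. On these plants a single conic constraint solves the time-varying problem up to a constant factor on the test plans. The whole loss therefore comes from not using the constancy of the parameters, and no LMI formulation of size $\exp(p^{\kappa})$ recovers it.

The proof uses the theory of semidefinite extended formulations. General lower bounds were first obtained in \cite{LRS}, and exponential bounds for approximations recently in \cite{KL,BI}. These are the closest works. Our Proposition \ref{prop:core} is a variant of their results, and we claim no priority for its method. The new step is to produce the required combinatorial structure from an uncertainty set in which no parameter is repeated. A constant entry of the state matrix acts in the same way at all frequencies, and a bank of resonators turns this into many synchronized copies of that entry.

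Section \ref{sec:problem} defines convex predictors, and Section \ref{sec:estimation} lists the confidence sets. Section \ref{sec:prediction} recalls three predictors and proves the lower bounds, with the main result in Theorem \ref{thm:main}. Section \ref{sec:control} treats MPC.

\section*{Notation}

We write $[n]=\{1,\dots,n\}$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$, and $\|\cdot\|_{L_2}$ is taken over the prediction horizon. A \emph{sign vector} is a point of $\{-1,1\}^n$. A function on sign vectors has an expansion $f(z)=\sum_{J\subset[n]}\hat f_Jz^J$, with $z^J=\prod_{j\in J}z_j$. Its degree is the largest $|J|$ present, and $f^{\le N}$ keeps the terms with $|J|\le N$. For $\rho\in[0,1]$, the operator $\cT_\rho$ multiplies $\hat f_J$ by $\rho^{|J|}$. It is an average over random sign flips, so it preserves pointwise matrix inequalities. The norm $\|f\|_q$ refers to the uniform measure, with $\|\cdot\|_F$ applied to matrix values.

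\section{Problem Statement}\label{sec:problem}

Consider the system
\begin{equation}
\dot x(t)=Ax(t)+Bu(t),\quad y(t)=c^\top x(t),\label{eq:sys}
\end{equation}
where $x(t)\in\Real^p$, the matrix $B$ and the vector $c$ are known, and the constant matrix $A$ lies in a compact set $\cA$ containing a nominal value $A_0$. The scalar $y$ is the quantity to be constrained. This is the model of \cite{LEM} without disturbance or measurement noise, so the prediction error is due to $A$ alone.

\begin{assumption}\label{assu:plan}
The initial state and the input on $[0,T]$ are given linear functions of a vector $z\in\Real^n$, called the plan.
\end{assumption}

Let $\tilde y(A,z)$ be the value of $y(T)$ minus its value for $A=A_0$. The exact half-width of the tube is
\[
w(z)=\max_{A\in\cA}|\tilde y(A,z)|.
\]

A set has \emph{size} at most $r$ if it can be written as $\{\xi:\exists\eta,\ \cL(\xi,\eta)\succeq0\}$, where $\cL$ is an affine map into the symmetric $r\times r$ matrices. Auxiliary variables and additional linear equations are not counted. A \emph{convex predictor for $\cA$ of size $r$} is a set $\cC\subset\Real^n\times\Real$ of size at most $r$ such that
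\begin{equation}
(z,\beta)\in\cC\ \Longrightarrow\ \tilde y(A,z)\le\beta\quad\forall A\in\cA.\label{eq:valid}
\end{equation}
Its half-width is $\hat w(z)=\inf\{\beta:(z,\beta)\in\cC\}$.

This covers linear, convex quadratic, second-order cone and sum-of-squares conditions that are jointly convex in the plan and the auxiliary variables. The set $\cC$ may depend on the plant in any way, and the effort spent on it offline is not counted. Restricting the plan to a subspace does not increase the size, so our lower bounds also apply to richer families of plans.

\subsection{Problem}

Determine the worst-case ratio $\hat w/w$ that convex predictors of moderate size can attain, and its effect on the feasible region of MPC.

\section{Model Estimation}\label{sec:estimation}

Only the shape of the confidence set matters below. If the state matrix depends affinely on $d$ parameters, the scheme of \cite{LEM} encloses the least squares error in a box:
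\[
\cA_\phi(\Delta)=\Big\{A_0+\sum_{i=1}^d\theta_i\phi_i:\ |\theta_i|\le\Delta\Big\}.
\]
If no structure is known, suppose that $A_0$ is the least squares fit to $y_2=Ay_1+\eta$ on $[0,t]$, with $|\eta|\le\bar\eta$ and $\int_0^ty_1y_1^\top\succeq\vartheta tI$. Then $\|A-A_0\|\le\bar\eta/\sqrt\vartheta$. This gives the ball and the interval matrix
\begin{align*}
\cA_2(\Delta)&=\{A_0+E:\ \|E\|\le\Delta\},\\
\cA_\infty(\Delta)&=\{A_0+E:\ \textstyle\max_{i,j}|E_{ij}|\le\Delta\}.
\end{align*}
Note that $\cA_2(\Delta)\subset\cA_\infty(\Delta)$. We denote by $w_{\rm tv}(z)$ the exact half-width when $A$ may be any measurable function of time with values in $\cA_2(\Delta)$.

\section{State Prediction}\label{sec:prediction}

\subsection{Three predictors}

For $\cA_\phi(\Delta)$ with $A_0$ Metzler and $\phi_i\ge0$ entrywise, interval arithmetic gives
\begin{equation}
\begin{aligned}
\dot{\overline x}&=A_0\overline x+\Delta\Phi\max\{\overline x,-\underline x\}+Bu,\\
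\dot{\underline x}&=A_0\underline x-\Delta\Phi\max\{\overline x,-\underline x\}+Bu,
\end{aligned}\label{eq:interval}
\end{equation}
where $\Phi=\sum_i\phi_i$ and $\underline x(0)=\overline x(0)=x(0)$. This is the enhanced predictor of \cite{LEM,LERP}, with each product of intervals evaluated exactly. We denote its half-width by $w_{\rm int}$. The next two predictors are also classical.

\begin{proposition}[Small-gain predictor]\label{prop:sg}
Let $A_0$ be Hurwitz, with
\begin{equation}
\Delta\sup_{\omega\in\Real}\|({\rm i}\omega I-A_0)^{-1}\|\le1/2,\label{eq:sg}
\end{equation}
and let $x^0$ be the nominal trajectory of the plan $z$. Then
\[
w_{\rm tv}(z)\le w_{\rm sg}(z):=2\Delta\|c^\top e^{tA_0}\|_{L_2}\|x^0\|_{L_2},
\]
and $w_{\rm sg}$ defines a convex predictor for $\cA_2(\Delta)$ of size $n+1$.
\end{proposition}
\begin{proof}
The difference $x-x^0$ is the convolution of $e^{tA_0}$ with $E(t)x(t)$. Thus \eqref{eq:sg} gives $\|x\|_{L_2}\le2\|x^0\|_{L_2}$, and the bound follows from the Cauchy--Schwarz inequality. Finally, $w_{\rm sg}(z)=|Gz|$ for some $G\in\Real^{n\times n}$, and $|Gz|\le\beta$ is an LMI of order $n+1$.
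\end{proof}

\begin{proposition}[Ellipsoidal predictor, after \cite{John}]\label{prop:john}
For every plant and every compact $\cA$, there is a convex predictor of size $n+1$ with $\hat w\le\sqrt n\,w$.
\end{proposition}
\begin{proof}
The function $w$ is a seminorm. John's theorem, applied modulo its kernel, gives $G$ with $w(z)\le|Gz|\le\sqrt n\,w(z)$.
\end{proof}

Proposition \ref{prop:john} does not say how to compute $G$. It identifies the largest loss that a lower bound can establish.

\subsection{Convex sets of small size}

\begin{lemma}[Heat smoothing of \cite{MN,EI}]\label{lem:heat}
Let $f:\{-1,1\}^n\to[-1,1]$, $\rho\in(0,1)$ and $N\in\Natural$. There is a real function $g$ of degree at most $N$ with $\|\cT_\rho f-g\|_4\le e^{-(1-\rho)^2N/2}$.
\end{lemma}
\begin{proof}
Theorem 11 of \cite{EI}, for the exponent $4/3$, states that a function $h$ with no term of degree below $N$ satisfies
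\[
\|\cT_\rho h\|_{4/3}\le\Big(\frac{1-s}{1+s}\Big)^N\|h\|_{4/3},\quad s=\Big(\frac{1-\rho}{1+\rho}\Big)^{3/2}.
\]
The factor is at most $e^{-2sN}$, and $s\ge(1-\rho)^2/4$. By duality, the distance in question is the supremum of $\Ex[f\,\cT_\rho h]$ over $h$ with $h^{\le N}=0$ and $\|h\|_{4/3}\le1$. H\"older's inequality finishes the proof.
\end{proof}

The idea behind the next statement appears in \cite{BI}, and a related lifting theorem is proved in \cite{KL}: after smoothing, a positive semidefinite function is close to one of low degree. We include a proof because we need to bound the fraction of sign vectors in the set.

\begin{proposition}\label{prop:core}
Let $v$ be a random sign vector with $\Ex v^J=0$ for $0<|J|\le\ell$. Let $\gamma\in(0,1)$ and $K\in\Natural$ satisfy $52K^3\le\gamma^2\ell$. Suppose that $\cK\subset\Real^n$ has size at most $r$, and that $v^\top z\le(1-\gamma)n$ for all $z\in\cK$ and all values of $v$. Then $\cK$ contains at most a fraction
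\[
20(r+1)^3\gamma^{-1}4^{-K}
\]
of the sign vectors.
\end{proposition}
\begin{proof}
Let $\cG$ be the set of sign vectors in $\cK$, and let $\varpi$ be their fraction. We may assume $\varpi>0$.

\emph{1) Factorization} (cf. \cite{GPT,BDP}). Restrict the LMI describing $\cK$ to the affine hull of its feasible set, and compress it to the range of its value at a relative interior point. It is then strictly feasible. By semidefinite duality, an affine function that is nonnegative on the feasible set equals $\tr(P_0\cL)+s_0$ there, with $P_0\succeq0$ and $s_0\ge0$. Hence there are $P(v),Q(z)\succeq0$ of order $r'\le r+1$ with
\begin{equation}
1-\gamma-v^\top z/n=\tr(P(v)Q(z)),\quad z\in\cG.\label{eq:factor}
\end{equation}
Compress both factors to the sum of the ranges of the $Q(z)$. After a congruence, the determinant on the convex hull of the $Q(z)$ is maximized at $I$. Optimality gives $\tr Q(z)\le r'$, and averaging \eqref{eq:factor} gives $\tr P(v)\le2$. After rescaling,
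\[
0\preceq Q(z)\preceq I,\qquad\tr P(v)\le2r'.
\]
Set $Q(z)=0$ for sign vectors outside $\cG$.

\emph{2) A test functional.} Put $N=\lceil12K^3/\gamma^2\rceil$, so that $4N\le\ell$. For a function $H$ with symmetric matrix values, define
\[
\Lambda(H)=\Ex_v\tr\big(P(v)H^{\le2N}(v)\big).
\]
The function $\|H^{\le2N}\|_F^2$ has degree at most $\ell$, so its mean under $v$ equals its uniform mean. Therefore
\begin{equation}
|\Lambda(H)|\le2r'\|H\|_2.\label{eq:bounded}
\end{equation}
Moreover, $\Lambda(H)\ge0$ if $H\succeq0$ pointwise and $H$ has degree at most $2N$.

Let $\rho=1-\gamma/(2K)$ and $\eta=\rho^K\ge1-\gamma/2$. By \eqref{eq:factor}, $\Lambda(\cT_\eta Q)$ is the mean, over $v$ and a uniform $z$, of
\[
\mathbf 1_{\cG}(z)\,(1-\gamma-v^\top z/n)\sum_{|J|\le2N}\eta^{|J|}v^Jz^J.
\]
Averaging over $v$ leaves only the terms with $|J|\le1$, so
\begin{equation}
\Lambda(\cT_\eta Q)=\varpi(1-\gamma-\eta)\le-\varpi\gamma/2.\label{eq:negative}
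\end{equation}

\emph{3) Extraction of squares.} Define
\[
Q_0=Q,\quad H_i=\cT_\rho Q_i,\quad Q_{i+1}=4(H_i-H_i^2).
\]
All these functions lie between $0$ and $I$. Iterating the identity $\cT_\rho Q_i=H_i^2+Q_{i+1}/4$ gives
\[
\cT_\eta Q=\sum_{i=0}^{K-1}4^{-i}\,\cT_{\rho^{K-1-i}}(H_i^2)+4^{-K}Q_K.
\]
Since $(1-\rho)^2N/2\ge K\ln4$, Lemma \ref{lem:heat}, applied entrywise, yields a symmetric $G_i$ of degree at most $N$ such that $D_i=H_i-G_i$ has $\|D_i\|_4\le r'4^{-K}$. From $H_i^2-G_i^2=H_iD_i+D_iH_i-D_i^2$ we get
\[
\|H_i^2-G_i^2\|_2\le3r'^24^{-K}.
\]
The functional $\Lambda$ is nonnegative on every smoothed $G_i^2$, and $\|Q_K\|_2\le\sqrt{r'}$. Thus \eqref{eq:bounded} gives $\Lambda(\cT_\eta Q)\ge-10r'^34^{-K}$. Compare with \eqref{eq:negative}.
\end{proof}

For the rest of the paper, fix $\epsilon\in(0,1/6)$ and a multiple $k$ of $4$ with $k>4/\epsilon$. For a large even integer $\ell$, set
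\[
m=\ell^2,\quad d=km,\quad n=\ell^{k/2}/4,\quad\kappa=1/(3k).
\]
Constants in $O(\cdot)$ depend only on $k$ and $\epsilon$. Our plants have $n\le p\le2(k+1)n$, so $d=O(p^{4/k})$. A property holds for \emph{almost all} $z$ if it fails for at most a fraction $\exp(-p^\kappa)$ of the sign vectors.

Split $[d]$ into blocks $I_1,\dots,I_k$ of $m$ indices each. The next lemma is a standard property of random parity systems (cf. \cite{Sch}).

\begin{lemma}\label{lem:design}
For large $\ell$ there are indices $i(j,a)\in I_a$, for $j\in[n]$ and $a\in[k]$, with the following properties. Every index in $[d]$ is used at least once and at most $2n/m$ times. For $\theta$ uniform in $\{-1,1\}^d$, the vector with entries
\[
v_j(\theta)=\prod_{a=1}^k\theta_{i(j,a)}
\]
satisfies $\Ex v^J=0$ for $0<|J|\le\ell$.
\end{lemma}
\begin{proof}
Choose the indices independently and uniformly. Since $n/m\ge\ell^2/4$, the first property holds with probability tending to one, by the Chernoff bound. If $|J|=s\le\ell$ and $\Ex v^J\ne0$, then in each block the $s$ chosen indices can be matched into equal pairs. For one block this has probability at most $(s/m)^{s/2}\le\ell^{-s/2}$. So the second property fails with probability at most $\sum_{s\ge1}n^s\ell^{-ks/2}=1/3$.
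\end{proof}

\begin{corollary}\label{cor:core}
Fix $\gamma\in(0,1)$ and let $\ell$ be large. If $\cK$ has size at most $\exp(2p^\kappa)$ and $v(\theta)^\top z\le(1-\gamma)n$ for all $z\in\cK$ and $\theta\in\{-1,1\}^d$, then $\cK$ contains at most a fraction $\exp(-3p^\kappa)$ of the sign vectors.
\end{corollary}
\begin{proof}
Apply Proposition \ref{prop:core} with $K=\lfloor\ell^{1/4}\rfloor$, and note that $p^\kappa=O(\ell^{1/6})$.
\end{proof}

\subsection{Structured uncertainty}

When parameters may be repeated, the products $v_j$ are easy to realize. For $j\in[n]$ and $a\in[k-1]$, consider the cascade
\begin{equation}
\begin{aligned}
\dot x_{j,0}&=-x_{j,0}+u_j,\\
\dot x_{j,a}&=-x_{j,a}+\theta_{i(j,a)}x_{j,a-1},\\
\dot y&=-y+\textstyle\sum_j\theta_{i(j,k)}x_{j,k-1}.
\end{aligned}\label{eq:cascade}
\end{equation}
It has $p=kn+1$ states, its nominal matrix $A_0=-I$ is Metzler, and it is stable for every $\theta$. The plan is the constant input $u=z$, applied from rest.

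\begin{theorem}\label{thm:cascade}
Consider \eqref{eq:cascade} with $\ell$ large. For all $\Delta>0$ and $T>0$, every convex predictor for $\cA_\phi(\Delta)$ of size at most $\exp(p^\kappa)$ satisfies, for almost all $z$,
\[
\hat w(z)\ge(1-\epsilon)w_{\rm int}(z),\qquad w_{\rm int}(z)\ge p^{1/2-\epsilon}w(z).
\]
\end{theorem}
\begin{proof}
Let $g=\Delta^k\int_0^Tt^ke^{-t}dt/k!$. For the parameter $\Delta\theta$, with $\theta\in[-1,1]^d$, direct integration gives $\tilde y=g\,v(\theta)^\top z$. Integrating \eqref{eq:interval} gives $w_{\rm int}(z)=gn$ on sign vectors.

The set of $z$ such that $(z,\beta)\in\cC$ for some $\beta\le(1-\epsilon)gn$ needs one more inequality than $\cC$. By \eqref{eq:valid}, Corollary \ref{cor:core} applies to it with $\gamma=\epsilon$. This proves the first bound.

The function $v(\theta)^\top z$ is affine in each $\theta_i$, so its modulus is largest at one of the $2^d$ vertices. By Hoeffding's inequality, $w(z)\le2g\sqrt{nd}$ outside a fraction $2^{d+1}e^{-2d}\le e^{-d}$ of the sign vectors. Finally, $\frac12\sqrt{n/d}\ge p^{1/2-\epsilon}$ for large $\ell$.
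\end{proof}

On this plant the interval predictor is far from exact, and yet nearly optimal among convex predictors of that size. The ratios do not depend on $\Delta$, so they persist as the box shrinks around the origin.

\subsection{Unstructured uncertainty}

The cascade uses each parameter in many places. In $\cA_\infty(\Delta)$ the entries are independent, and all $p^2$ of them are uncertain. We first let many chains share a few entries, each chain on its own carrier frequency. We then choose coordinates in which the remaining entries have little effect.

Let $p=2(k+1)n$ and $\mu=p^6$. Denote the standard basis of $\Real^p$ by $\be_{j,a},\bff_{j,a}$, for $j\in[n]$ and $0\le a\le k$. The $k+1$ planes with a given $j$ form \emph{chain} $j$. Define
\begin{gather*}
\omega_j=2\pi\mu(j+2nj^2),\qquad F=-I+\Omega,\\
\Omega\be_{j,a}=\omega_j\bff_{j,a},\qquad\Omega\bff_{j,a}=-\omega_j\be_{j,a}.
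\end{gather*}
The matrix $\Omega$ is skew-symmetric, $e^{t\Omega}$ has period $1/\mu$, and distinct eigenvalues of $\Omega$ are at least $2\pi\mu$ apart. A sum $\omega_j+\omega_l$ determines $j+l$, by reduction modulo $2n$, and then $j^2+l^2$. It therefore determines $\{j,l\}$.

Let $L,R\in\Real^{p\times d}$ have the columns
\[
L_i=\sum_{j:\,i(j,a)=i}\bff_{j,a},\quad R_i=\sum_{j:\,i(j,a)=i}\be_{j,a-1},\quad i\in I_a.
\]
These $2d$ vectors are mutually orthogonal, with norms in $[1,\sqrt p]$. Let the columns of $S$ be an orthonormal basis of their orthogonal complement, and put
\begin{gather*}
V=\begin{bmatrix}\mu L&\ \mu^{-1}R(R^\top R)^{-1}&\ S\end{bmatrix},\\
V^{-1}=\begin{bmatrix}\mu^{-1}L(L^\top L)^{-1}&\ \mu R&\ S\end{bmatrix}^\top.
\end{gather*}
With $b_*=\sum_j\be_{j,0}$ and $c_*=\sum_j\be_{j,k}$, the plant is
\begin{equation}
A_0=V^{-1}FV,\ \ B=V^{-1}b_*,\ \ c=V^\top c_*,\ \ \Delta=\frac1{k\mu^2}.\label{eq:plant}
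\end{equation}

For $A_0+E\in\cA_\infty(\Delta)$, partition $E$ according to the three blocks of $V$. Let $E_{[12]}\in\Real^{d\times d}$ be its $(1,2)$ block and set $\delta=\mu^2E_{[12]}$. The entries of $\delta$ lie in $[-1/k,1/k]$. Define the averaged coupling
\[
M(\delta)=\int_0^1e^{-t\Omega}L\delta R^\top e^{t\Omega}dt.
\]
Terms that join different chains have zero mean, and integration of the others gives
\begin{multline}
M(\delta)=\frac12\sum_{j=1}^n\sum_{a,b=1}^k\delta_{i(j,a),i(j,b)}\\
\times\big(\bff_{j,a}\be_{j,b-1}^\top-\be_{j,a}\bff_{j,b-1}^\top\big).\label{eq:M}
\end{multline}
Thus $M(\delta)$ commutes with $F$. Each chain sees only a $k\times k$ submatrix of $\delta$, so $\|M(\delta)\|\le1/2$. The next lemma is a quantitative instance of first-order averaging \cite{SVM}.

\begin{lemma}\label{lem:avg}
For large $\ell$, every $A=A_0+E\in\cA_\infty(\Delta)$ is Hurwitz. Uniformly in $A$ and $t\ge0$,
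\[
\|Ve^{tA}V^{-1}-e^{tF}e^{tM(\delta)}\|=O(p^{-4}).
\]
\end{lemma}
\begin{proof}
Write $VAV^{-1}=F+W+W'$, where $W=L\delta R^\top$ and $W'$ collects the other eight blocks of $E$. Each of them contributes at most $\mu\sqrt p\,\|E\|\le\mu p^{3/2}\Delta$, so $\|W'\|\le p^{-4}$. The entries of $W$ have modulus at most one, so $\|W\|_F\le p$.

In a unitary eigenbasis of $\Omega$, the matrix $M=M(\delta)$ keeps exactly those entries of $W$ that join equal eigenvalues. Dividing the other entries by the differences of eigenvalues, we obtain $X$ with
\[
FX-XF=M-W,\qquad\|X\|\le p/(2\pi\mu)\le p^{-5}.
\]
Consequently,
\begin{multline*}
(F+W+W')(I+X)-(I+X)(F+M)\\
=W'+(W+W')X-XM=O(p^{-4}).
\end{multline*}
So $VAV^{-1}$ is similar, through $I+X$, to $F+M+Y$ with $\|Y\|=O(p^{-4})$. The Hermitian part of $F+M$ is at most $-I/2$, which proves stability. By Duhamel's formula, the exponentials of $t(F+M+Y)$ and $t(F+M)$ differ by at most $t\|Y\|e^{-t/4}$. Undoing the similarity adds $O(\|X\|)$.
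\end{proof}

Take $T=1$, let $\zeta(z)=\sum_jz_j\be_{j,0}$, and consider two families of plans:
\begin{align}
&x(0)=0,\quad u(t)=2e^{-t}\textstyle\sum_jz_j\cos\omega_jt;\label{eq:planu}\\
&x(0)=x_z:=V^{-1}\zeta(z),\quad u=0.\label{eq:planx}
\end{align}
We can now state the main result.

\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,1/6)$ there are $\kappa,C>0$ such that, for infinitely many $p$, the single-input plant \eqref{eq:plant} has the following properties. Its entries and $1/\Delta$ are at most $p^{23}$ in modulus, every matrix in $\cA_\infty(\Delta)$ is Hurwitz, and \eqref{eq:sg} holds. For each of the families \eqref{eq:planu} and \eqref{eq:planx}:
\begin{enumerate}
\item For a constant matrix in $\cA_\infty(\Delta)$, and hence in $\cA_2(\Delta)$,
\[
w(z)\le p^{1/2+\epsilon}\quad\text{for almost all }z.
\]
\item Every convex predictor for $\cA_2(\Delta)$, and hence every one for $\cA_\infty(\Delta)$, of size at most $\exp(p^\kappa)$ has
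\[
\hat w(z)\ge p/C\quad\text{for almost all }z.
\]
If it is valid only for the smaller ball $\cA_2(p^{-\kappa}\Delta)$, it still has $\hat w(z)\ge p^{2/3}/C$ for almost all $z$.
\item For every sign vector $z$,
\[
p/C\le w_{\rm tv}(z)\le w_{\rm sg}(z)\le Cp.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We have $\|V\|,\|V^{-1}\|\le\mu\sqrt p$ and $\|F\|=O(p^9)$, which bounds the entries. Stability is given by Lemma \ref{lem:avg}, and \eqref{eq:sg} is checked in part 3). The nominal output vanishes for both families, since $F$ does not couple different planes.

We first show that, uniformly for $z\in[-1,1]^n$ and $A\in\cA_\infty(\Delta)$,
\begin{equation}
\begin{gathered}
\tilde y(A,z)=\sum_jz_jg_j(\delta)+O(p^{-2}),\\
g_j(\delta)=e^{-1}\int\be_{j,k}^\top e^{sM(\delta)}\be_{j,0}\,\nu(ds),
\end{gathered}\label{eq:output}
\end{equation}
where $\nu$ is Lebesgue measure on $[0,1]$ for \eqref{eq:planu} and the unit mass at $1$ for \eqref{eq:planx}. For \eqref{eq:planx}, this follows from Lemma \ref{lem:avg} and $e^F=e^{-1}I$. For \eqref{eq:planu}, the lemma and $|u|\le2n$ give
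\[
\tilde y=e^{-1}\int_0^1c_*^\top e^{(1-t)M(\delta)}\psi(t)\,dt+O(p^{-2}),
\]
where $\psi(t)=2e^{-t\Omega}b_*\sum_jz_j\cos\omega_jt$. The function $\psi$ has period $1/\mu$, mean $\zeta(z)$ and norm at most $2n^{3/2}$. Hence
\begin{equation}
\int_0^t\psi(s)\,ds=t\zeta(z)+O(p^{-4}),\label{eq:primitive}
\end{equation}
and an integration by parts yields \eqref{eq:output}.

\emph{1)} Each $g_j$ is bounded by one and is $k$-Lipschitz for the entrywise maximum norm of $\delta$. A grid of $p^{O(d^2)}$ values of $\delta$ therefore approximates the sum in \eqref{eq:output} within one. Hoeffding's inequality and a union bound over the grid give
\begin{equation}
w(z)=O\big(d\sqrt{n\ln p}\big)\label{eq:grid}
\end{equation}
outside a fraction $e^{-d}$ of the sign vectors. Since $d=O(p^{4/k})$ and $4/k<\epsilon$, the claim follows.

\emph{2)} Let the predictor be valid for $\cA_2(\sigma\Delta)$, where $p^{-\kappa}\le\sigma\le1$. For $\theta\in\{-1,1\}^d$, take
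\begin{equation}
E_{[12]}=\sigma\Delta\diag(\theta),\label{eq:diag}
\end{equation}
and let the other blocks vanish. Then $\|E\|=\sigma\Delta$. Only the terms with $a=b$ remain in \eqref{eq:M}. They map plane $a-1$ of chain $j$ to plane $a$ by a quarter turn, with gain $\sigma\theta_{i(j,a)}/(2k)$. As $k$ is a multiple of $4$,
\begin{equation}
g_j=g_*\sigma^kv_j(\theta),\qquad g_*=\frac{\int s^k\nu(ds)}{e\,k!\,(2k)^k}>0.\label{eq:product}
\end{equation}
Let $\cK$ consist of the $z\in[-1,1]^n$ such that $(z,\beta)\in\cC$ for some $\beta\le g_*\sigma^kn/4$. Its size exceeds that of $\cC$ by at most $2n+1$. Since $\sigma^k\ge p^{-1/3}$, relations \eqref{eq:valid}, \eqref{eq:output} and \eqref{eq:product} give $v(\theta)^\top z\le n/2$ on $\cK$. By Corollary \ref{cor:core}, $\hat w(z)\ge g_*\sigma^kn/4$ for almost all $z$. Take $\sigma=1$ and $\sigma=p^{-\kappa}$.

\emph{3)} Expand $({\rm i}\omega I-F)^{-1}$ in the eigenprojections of $\Omega$. Each projection $\Pi$ is supported on one chain, and $\|R^\top\Pi\|=\|\Pi L\|=2^{-1/2}$. The eigenvalue nearest to ${\rm i}\omega$ thus contributes at most $1/2$ to $\|R^\top({\rm i}\omega I-F)^{-1}L\|$. All others together contribute at most $p/\mu$. So the $(2,1)$ block of $V^{-1}({\rm i}\omega I-F)^{-1}V$ has norm at most $\mu^2$. Every other block has norm at most $\mu\sqrt p$. As $\Delta=1/(k\mu^2)$, this proves \eqref{eq:sg}.

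Next, put
\[
\chi(t)=R^\top e^{t\Omega}\zeta(z),\qquad\lambda(t)=L^\top e^{t\Omega}c_*.
\]
These vectors are supported on $I_1$ and $I_k$ respectively, with
\[
\chi_i=\!\!\sum_{j:\,i(j,1)=i}\!\!z_j\cos\omega_jt,\qquad
\lambda_i=\!\!\sum_{j:\,i(j,k)=i}\!\!\sin\omega_jt.
\]
Both $|\chi|^2$ and $|\lambda|^2$ have mean $n/2$ on $[0,1]$. By Lemma \ref{lem:design}, their oscillating parts consist of $O(n^2/m)$ cosines, with bounded coefficients and frequencies $\omega_j\pm\omega_l$. Since a sum of two frequencies determines the pair, each nonzero frequency occurs at most four times, up to sign. The oscillating parts therefore have squared $L_2$ norm $O(n^2/m)$. By Chebyshev's inequality,
\begin{equation}
|\chi(t)|\,|\lambda(t)|\ge n/4\label{eq:flat}
\end{equation}
outside a subset of $[0,1]$ of measure $O(1/m)$.

By \eqref{eq:primitive}, the nominal trajectory satisfies
\[
Vx^0(t)=\alpha(t)e^{t\Omega}\zeta(z)+O(p^{-4}),
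\]
with $\alpha(t)=te^{-t}$ for \eqref{eq:planu} and $\alpha(t)=e^{-t}$ for \eqref{eq:planx}. The block forms of $V^{-1}$ and $V$ give
\begin{align*}
\|x^0\|_{L_2}&\le\mu\big(\|\chi\|_{L_2}+1\big),\\
\|c^\top e^{tA_0}\|_{L_2}&\le\mu\big(\|\lambda\|_{L_2}+1\big).
\end{align*}
Hence $w_{\rm sg}(z)=O(\Delta\mu^2n)=O(p)$.

For the lower bound on $w_{\rm tv}$, choose
\[
E_{[12]}(t)=\Delta\,\frac{\lambda(t)\chi(t)^\top}{|\lambda(t)|\,|\chi(t)|},
\]
with the value zero where the denominator vanishes, and let the other blocks be zero. This perturbation only feeds the planes with $a=k$ from those with $a=0$, and the latter follow their nominal motion. Therefore
\[
y(1)=\frac1k\int_0^1e^{t-1}\alpha(t)\,|\lambda(t)|\,|\chi(t)|\,dt+O(1).
\]
By \eqref{eq:flat}, this is at least $p/C$.
\end{proof}

Parts 1) and 2) give $\hat w/w\ge p^{1/2-\epsilon}/C$, whereas Proposition \ref{prop:john} gives $\sqrt p$ whenever $n\le p$. The worst-case exponent is thus exactly $1/2$. By parts 2) and 3), on almost all of these plans, no predictor of the stated size beats the small-gain bound by more than a constant factor.

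The exceptional fraction in Corollary \ref{cor:core} is $\exp(-3p^\kappa)$. By a union bound, Theorems \ref{thm:cascade} and \ref{thm:main} remain true for the pointwise minimum of up to $\exp(p^\kappa)$ convex predictors. Searching over that many values of a nonconvex multiplier, or adding $p^\kappa$ binary variables, does not remove the loss.

\section{Robust Control}\label{sec:control}

An MPC scheme may use feedback inside its predictions, and it may learn while it runs. To cover all such schemes, we look only at the feasible region $\cF$, the set of initial states accepted by the online problem. If the constraints of that problem are LMIs of total order $r$, jointly affine in the initial state and the decision variables, then $\cF$ has size at most $r$.

Impose on the plant \eqref{eq:plant} the constraints $x(t)\in\X$ and $u(t)\in\U$, where
\[
\X=\{x:|c^\top x|\le p^{1/2+\epsilon},\ |x|\le p^8\},\quad\U=[-1,1].
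\]

\begin{assumption}\label{assu:safe}
For every $x(0)\in\cF$ and every $A\in\cA_2(\Delta)$, some measurable input with values in $\U$ keeps $x(t)\in\X$ on $[0,1]$.
\end{assumption}

The input may depend on the true matrix $A$. The assumption therefore holds for every scheme that guarantees the constraints, whatever its feedback law, estimator or excitation signal.

\begin{theorem}\label{thm:mpc}
Consider the plant \eqref{eq:plant} with $\ell$ large. Let $\cF$ have size at most $\exp(p^\kappa)$ and satisfy Assumption \ref{assu:safe}. Then, for almost all $z$, the state $x_z$ of \eqref{eq:planx} has the following properties:
\begin{enumerate}
\item For every $A\in\cA_\infty(\Delta)$, the trajectory from $x_z$ with $u=0$ stays in $\X$ for all $t\ge0$ and tends to the origin.
\item The scaled state $p^{-1/2+2\epsilon}x_z$ does not belong to $\cF$.
\end{enumerate}
\end{theorem}
\begin{proof}
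\emph{1)} Lemma \ref{lem:avg} gives convergence, the bound $|x(t)|=O(\mu p)\le p^8$, and
\[
y(t)=\sum_jz_j\,\be_{j,k}^\top e^{tF}e^{tM(\delta)}\be_{j,0}+O(p^{-3}).
\]
The coefficient of $z_j$ has modulus at most $e^{-t/2}$, so $|y(t)|\le2$ for $t\ge2\ln n$. On $[0,2\ln n]$ the coefficients are Lipschitz in $(t,\delta)$, with constants polynomial in $p$. Adding $t$ to the grid used for \eqref{eq:grid} leaves it with $p^{O(d^2)}$ points. Hence $\sup_{t,A}|y(t)|\le p^{1/2+\epsilon}$ outside a fraction $e^{-d}$ of the sign vectors.

\emph{2)} Let $s=p^{-1/2+2\epsilon}$ and $\cK=\{z\in[-1,1]^n:sx_z\in\cF\}$. Take the perturbation \eqref{eq:diag} with $\sigma=1$. By Lemma \ref{lem:avg}, the impulse response from $u$ to $y$ is
\[
\frac{e^{-t}t^k}{k!\,(2k)^k}\sum_jv_j(\theta)\cos\omega_jt+O(p^{-3}).
\]
Its $L_2$ norm on $[0,1]$ is at most $\sqrt n$, so an admissible input changes $y(1)$ by at most $\sqrt n$. For $z\in\cK$, Assumption \ref{assu:safe}, \eqref{eq:output} and \eqref{eq:product} now give
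\[
s\,g_*\,v(\theta)^\top z\le p^{1/2+\epsilon}+\sqrt n+1.
\]
Thus $v(\theta)^\top z\le2p^{1-\epsilon}/g_*\le n/2$ for all $\theta\in\{-1,1\}^d$, and Corollary \ref{cor:core} applies to $\cK$.
\end{proof}

The exponent is again optimal. The states that are safe under $u=0$ form a symmetric convex body. Its inscribed John ellipsoid has size $p+1$, satisfies Assumption \ref{assu:safe}, and contains $p^{-1/2}$ times that body.

\section*{Conclusion}

For plans with at most $p$ variables, the worst-case price of convex prediction is $p^{1/2-o(1)}$. It is paid even for a spectral-norm ball or an interval matrix, and it carries over to the feasible region of convex MPC. On the plants of Theorem \ref{thm:main}, treating a constant matrix as time-varying costs this whole factor, and no convex predictor of the stated size does better by more than a constant.

The constructions are asymptotic and too large to simulate. They do not rule out accurate predictors for particular plants, or for a few parameters. The plant \eqref{eq:plant} is strongly non-normal, and the proofs do not settle unstructured uncertainty around a normal matrix, or balls in the Frobenius norm.

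\end{document}
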